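\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\stm}[2]{\medskip\noindent\textbf{#1}\ \ \emph{#2:}\ }
\newcommand{\prf}[1]{\medskip\noindent Proof of #1:\ }
\newcommand{\step}[1]{\medskip\noindent\emph{#1.}\ }

\title{How Many Conditional Moments Orient an Additive-noise Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive-noise (AN) models reveal the direction of causation because the regression residuals are usually independent of the predictor in only one direction. Chicharro, Panzeri and Shpitser proposed a regression-free alternative, which checks whether the conditional variance is constant. A dependence missed by this test can be sought in higher conditional moments. We determine how far that remedy goes. We consider monotone staircase mechanisms with step $\delta$ and Gaussian noise with standard deviation $\rho\delta$. Residual independence orients every such model, for every cause that does not stay on a single step. Nevertheless, for each staircase we construct smooth positive cause densities for which the central moments of the cause given the effect are exactly constant up to order
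\[
(\sqrt2\,\pi+o(1))\,\frac{\rho}{\sqrt{\log\rho}},\qquad \rho\to\infty .
\]
We prove that no cause does better, including the constant $\sqrt2\,\pi$. Thus no fixed number of conditional moments can replace residual independence, even with a monotone mechanism and Gaussian noise. Without monotonicity, all orders can fail at once, and the failure can survive shifts and added noise in the cause. After a change of scale of the effect, the moment criteria infer the wrong direction in all these models.
\end{abstract}

\section{Introduction}
\label{s1}

Conditional independencies determine a causal graph only up to an equivalence class, and they cannot orient an edge between two isolated variables. Additive-noise (AN) models supply an asymmetry that can. If $Y=f(X)+\varepsilon$ with $\varepsilon$ independent of $X$, then, outside a small family of exceptions, no regression of $X$ on $Y$ leaves an independent residual \citep{Hoyer09,Zhang09,Peters14}. In their work on conditionally-additive-noise (CAN) models, \citet{CPS19} introduced a second way to read this asymmetry. In place of the independence of nonlinear regression residuals (nrr-independence), they test whether a conditional variance is constant (cv-independence). They point out that the two tests can differ when a dependence is confined to moments of order three or more. This suggests improving the regression-free test by also checking the third conditional moment, the fourth, and so on. We ask how many are needed to recover the power of the residual test.

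We give a sharp asymptotic answer for a class that appears favorable to the regression-free approach. The noise is Gaussian, there are no hidden variables, and the mechanism is a monotone staircase, such as rounding. If $\rho$ is the ratio of the noise standard deviation to the step, the number of moments needed is asymptotic to $\sqrt2\,\pi\rho/\sqrt{\log\rho}$. The lower bound is a construction that works for every staircase, with no tuning of its thresholds. The upper bound holds for every distribution of the cause. Since a fine staircase is close to a line, approximately constant moments would be no surprise. Ours are exactly constant, so no amount of data lets the test detect a dependence.

Section \ref{s2} reviews earlier work and Section \ref{s3} defines the hierarchy of moment tests. Section \ref{s4} states the matching bounds. Section \ref{s5} gives three explicit systems, two of them with analytic mechanisms. Section \ref{s6} shows that post-nonlinear versions of these systems are oriented incorrectly. The two main proofs are in the Appendix.

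\section{Previous work on additive noise and conditional moments}
\label{s2}

Throughout, $X$ is the cause, and
\begin{equation}
\label{eAN}
Y=f(X)+\varepsilon,\qquad \varepsilon\perp X .
\end{equation}
There is nrr-independence in the reverse direction if $X-g(Y)\perp Y$ for some function $g$. Under smoothness, positivity and nondegeneracy conditions, \citet{Hoyer09} showed that, once $f$ and the noise are fixed, the log-densities of the causes with this property lie in a three-dimensional affine space. \citet{Zhang09} listed the exceptional models, and \citet{Janzing10} argued that such coincidences require the cause to be tuned to the mechanism. These results, and their extensions to location-scale noise \citep{Immer23}, use the whole distribution of the residual.

The criterion of \citet[Proposition 4]{CPS19} uses only its variance. With an empty conditioning set it reads as follows: if $A$ and $B$ are adjacent, $\Var(A|B)$ is constant and $\Var(B|A)$ is not, then $A$ does not cause $B$. It rests on a faithfulness assumption for cv-independencies (their Assumptions 2 and 3), which parallels the one for nrr-independencies (their Assumptions 1 and 4). Their Proposition 3 notes that Assumption 2 is stronger than Assumption 1, without exhibiting a model that separates them. They argue that such models would not withstand changes in the distribution of the cause.

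For linear systems, low-order moments are known to be enough in generic cases \citep{Wang20,Mesters26}. \citet{Schultheiss23} showed that Gaussian likelihood scores, which depend only on conditional means and variances, can prefer the wrong direction when the noise is not Gaussian. Their result concerns the size of the variances and relies on misspecified noise, whereas we study their constancy under Gaussian noise. We know of no earlier bound on the number of constant reverse moments that an identifiable AN model can have.

Several of our tools are classical. We use the symmetric unbiased estimators of powers of a mean \citep{Halmos46}, and Poisson summation for the moments of Gaussians on lattices \citep{Banaszczyk93,Micciancio07}. Our upper bound uses the principle, familiar from rational approximation \citep{Newman64}, that a function with few poles cannot be very small on an interval and large nearby. Example C uses the band-limited densities of quantization theory \citep{Widrow08}.

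\section{Conditional moment independencies}
\label{s3}

We first define the tests that lie between cv-independence and nrr-independence.

\stm{Definition 1}{Conditional moment independence of order $k$} `$X$ is cm$_k$-independent of $Y$ if $\E(|X|^k\,|\,Y)$ is almost surely finite and each of
\[
\E\big[(X-\E(X|Y))^j\,\big|\,Y\big],\qquad j=1,\dots,k,
\]
is almost surely constant.'

\medskip
The conditional mean is unrestricted. The case $k=2$ is cv-independence, and the condition becomes stronger as $k$ grows.

\stm{Proposition 1}{Relation to nrr-independence} `Suppose that $X-g(Y)\perp Y$ and that $\E(|X|^k|Y)$ is almost surely finite. Then $X$ is cm$_k$-independent of $Y$. Neither kind of independence is affected by a strictly increasing transformation of $Y$.'

\prf{Proposition 1} The conditional distributions of $X$ are translates of one distribution, so they share their central moments. A strictly increasing transformation of $Y$ only relabels these distributions. $\Box$

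\medskip
For a linear mechanism with Gaussian noise the hierarchy collapses. If $Y=X+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2)$, then $\Var(X|Y=y)=\sigma^2+\sigma^4(\log p_Y)''(y)$ \citep{Hatsell71}. A constant variance forces $Y$, and hence $X$, to be Gaussian, so cv-independence already implies nrr-independence. We now show that rounding the mechanism destroys this equivalence.

\section{Staircase additive-noise models}
\label{s4}

\stm{Definition 2}{Staircase mechanisms} `A staircase with step $\delta>0$ is a nondecreasing function $f:\R\to\delta\Z$ such that $f(x)=n\delta$ whenever $n\in\Z$ and $|x-n\delta|\le\delta/4$.'

\medskip
Rounding to the nearest multiple of $\delta$ is an example, and each of its thresholds may be moved separately by less than $\delta/4$. Other slopes are covered by rescaling $X$. In this section Eq.\,\ref{eAN} holds with a staircase $f$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$, and we put $\rho=\sigma/\delta>0$. All moments of $X$ given $Y$ are then finite. A cause is called \emph{nontrivial} if $f(X)$ is not almost surely constant.

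In the causal direction, independence holds at every order. The test of order $k$ therefore finds an asymmetry exactly when $X$ is not cm$_k$-independent of $Y$. Define
\[
k^*(f,\sigma)=\sup\{k:\ \text{some nontrivial cause $X$ is cm$_k$-independent of $Y$}\}.
\]
The smallest order that orients the model for all nontrivial causes is $k^*+1$.

\stm{Theorem 1}{The number of conditional moments needed} `The order $k^*(f,\sigma)$ is always finite. In particular, no nontrivial cause gives nrr-independence in the reverse direction. As $\rho\to\infty$, uniformly over staircases,
\begin{equation}
\label{emain}
k^*(f,\sigma)=(\sqrt2\,\pi+o(1))\,\frac{\rho}{\sqrt{\log\rho}}.\text{'}
\end{equation}

We state the two bounds separately and then deduce the theorem. All logarithms are natural.

\subsection{Causes that hide the first $k$ moments}

\stm{Theorem 2}{Existence of causes with constant reverse moments} `Let $k\ge2$ and $0<v<\rho^2$, and put $b=2\pi^2v(k-1)/k^2$. Suppose that
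\begin{equation}
\label{eb}
b\ge1\qquad\text{and}\qquad b\ge k\log(1728\,b).
\end{equation}
Then for every staircase $f$ there is an infinite-dimensional convex set of strictly positive $C^\infty$ cause densities, with all moments finite, for which $X$ is cm$_k$-independent of $Y$.'

\prf{Theorem 2} Given in the Appendix.

\medskip
For instance, $v=80$ shows that ten moments can be hidden when $\rho=9$. The regression of $X$ on $Y$ is strictly increasing in all these models. The proof also gives a cause density supported within $\delta/4$ of the lattice $\delta\Z$. For that cause, $f$ can be replaced by a nondecreasing $C^\infty$ function without changing the joint distribution.

The idea is the following, with $\delta=1$. We choose the distribution of $f(X)$ so that, given any value of $Y$, it is the distribution of a sum of $k$ independent copies of an integer variable. With $k$ copies, every polynomial of degree at most $k$ in their mean has an unbiased estimator that depends only on the sum. These estimators prescribe the moments that $X$ must have on each step. What remains is to show that the prescribed numbers are the moments of a distribution that fits inside the step, and Eq.\,\ref{eb} ensures this.

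\subsection{No cause hides more moments}

\stm{Theorem 3}{Upper bound for arbitrary causes} `For every $\gamma>0$ there is a number $k_0$, depending only on $\gamma$, with the following property. If $k\ge k_0$, and for some staircase some nontrivial cause is cm$_k$-independent of $Y$, then
\[
k^2\log k\le(2\pi^2+\gamma)\,\rho^2 .\text{'}
\]

\prf{Theorem 3} Given in the Appendix.

\medskip
No density or moment condition is placed on the cause. The proof continues the reverse regression function to the complex plane. Because $f$ takes values in a lattice, this continuation has an imaginary period. Constant moments up to order $k$ have two consequences. First, each pole of the regression requires a zero of multiplicity at least $k$ in the continued density of $Y$. This limits the poles to $\rho^2/k$ per unit length, in natural units. Second, on a real interval the regression is within about $k^{-k}$ of an analytic function that is far from periodic. Reconciling this with periodicity takes about $k\log k/(2\pi^2)$ poles per unit length. Comparing the two counts gives the bound.

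\prf{Theorem 1} Finiteness follows from Theorem 3, and Proposition 1 then excludes reverse nrr-independence. Fix $0<c<\sqrt2\,\pi$, and take $k=\lfloor c\rho/\sqrt{\log\rho}\rfloor$ and $v=\rho^2-1$. As $\rho\to\infty$ we have $b\sim(2\pi^2/c^2)\,k\log\rho$ and $\log(1728\,b)\sim\log\rho$. Hence Eq.\,\ref{eb} holds for large $\rho$, which proves the lower bound in Eq.\,\ref{emain}. In particular $\log k^*\ge(1-o(1))\log\rho$. Theorem 3 now gives $(k^*)^2\le(2\pi^2+o(1))\rho^2/\log\rho$. $\Box$

\section{Examples}
\label{s5}

Table \ref{t1} collects three systems that can be checked directly. In each of them the residual test orients the edge and the variance test does not.

\begin{table}[h]
\caption{AN models with no reverse nrr-independence. The last column gives the orders $k$ for which we show that $X$ is cm$_k$-independent of $Y$.}
\label{t1}
\begin{center}
\begin{tabular}{|l|l|l|l|l|}
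\hline
 & Mechanism & Cause & Noise & Orders\\
\hline
A & rounding & Eq.\,\ref{eA} & $\mathcal N(0,4)$ & $2$\\
B & $x^2e^{-x^2}$ & $\mathcal N(0,1)$ & any with finite variance & $2$\\
C & $\sin x$ & $V+W$, see below & any with finite variance & all\\
\hline
\end{tabular}
\end{center}
\end{table}

\step{Example A} This is a small instance of the construction behind Theorem 2. Let $T=f(X)$ be the integer nearest to $X$, and let $\sigma=2$. With sums over the integers $d\equiv n\pmod2$, put
\[
a_n=\sum_d e^{-d^2/4},\qquad b_n=a_n^{-1}\sum_d d^2e^{-d^2/4}.
\]
Then $b_n\approx1.996$ for even $n$ and $b_n\approx2.004$ for odd $n$. Choose the cause so that
\begin{equation}
\label{eA}
\Pp(T=n)\propto a_ne^{-n^2/8},\qquad \E(X|T=n)=n,\qquad \Var(X|T=n)=\tfrac{25}{12}-b_n .
\end{equation}
These variances lie in $(0,1/4)$, so they are attained by positive densities on the steps. Given $Y=y$, the probability of $T=n$ is proportional to $a_ne^{yn/4-n^2/4}$. This is the distribution of $A_1+A_2$, where $A_1,A_2$ are independent with weights $e^{ya/4-a^2/2}$ on $a\in\Z$. Moreover $b_n=\E[(A_1-A_2)^2|A_1+A_2=n]$. Therefore
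\[
\Var(X|Y=y)=\Var(A_1+A_2)+\tfrac{25}{12}-\E(A_1-A_2)^2=\tfrac{25}{12}.
\]

\step{Example B} The cause itself can be Gaussian. Let $X\sim\mathcal N(0,1)$, with density $\varphi$, and let $f(x)=x^2e^{-x^2}=2\pi(x\varphi(x))^2$. By symmetry $\E(X|f(X))=0$, as for any even mechanism \citep[cf.][]{Schultheiss23}. Since $(x^2-1)\varphi=-(x\varphi)'$, for every bounded continuous $h$ we have
\[
\E[(X^2-1)h(f(X))]=-\big[H(x\varphi(x))\big]_{-\infty}^{\infty}=0,\qquad\text{where } H'(u)=h(2\pi u^2).
\]
Thus $\E(X^2|f(X))=1$. As $X\perp Y|f(X)$, it follows that $\E(X|Y)=0$ and $\Var(X|Y)=1$. Because the reverse regression is constant, reverse nrr-independence would mean $X\perp Y$. This is false, since $\E(Y|X)$ is not constant.

\step{Example C} Let $V$ have a $C^\infty$ characteristic function supported in $(-1,1)$, for example the normalized autocorrelation of a smooth bump supported in $(-1/2,1/2)$. Let $X=V+W$, where $W$ is \emph{any} independent variable with finite moments, and let $f(x)=\sin x$. The characteristic function of $X$ vanishes near every nonzero integer. Hence
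\[
\E\big[(X^j-\E X^j)e^{inX}\big]=0\qquad\text{for all } j\ge0,\ n\in\Z .
\]
By uniqueness of Fourier coefficients, $\E(X^j|X\bmod2\pi)=\E X^j$, and so $\E(X^j|Y)=\E X^j$ for every $j$. Reverse nrr-independence fails for the same reason as in Example B.

If the noise is Gaussian and $W$ has an independent Gaussian summand, all densities in Example C are smooth and positive. The three-dimensional bound of \citet{Hoyer09} therefore has no counterpart for conditional moments, even in its own smooth setting. The example also limits the argument from fragility. Its causes are not generic, but the reverse independencies persist when the cause is shifted by any amount, or perturbed by any independent additive noise with finite moments.

\section{Post-nonlinear functions}
\label{s6}

In the AN models above, the moment tests find a symmetry and draw no conclusion. Recording the effect on another scale turns this into an error. Consider the post-nonlinear equation \citep{Zhang09}
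\begin{equation}
\label{ePNL}
\tilde Y=\exp(f(X)+\varepsilon),\qquad\varepsilon\sim\mathcal N(0,\sigma^2).
\end{equation}

\stm{Proposition 2}{Wrong orientation at every order} `For each $k\ge2$, take $f$, $\sigma$ and $X$ as in Theorem 2. Then $X$ is cm$_k$-independent of $\tilde Y$, while $\Var(\tilde Y|X)$ is not constant. There is no nrr-independence in either direction. With $f$ and $X$ as in Example C, this holds for all $k$ at once and for every choice of $W$.'

\prf{Proposition 2} By Proposition 1, the statements about $X$ given $\tilde Y$ are those already proved for $X$ given $Y$. In the other direction, $\Var(\tilde Y|X)=e^{2f(X)}\Var(e^\varepsilon)$ is not constant, which also excludes nrr-independence. $\Box$

\medskip
For Eq.\,\ref{ePNL}, the variance criterion concludes that $X$ does not cause $\tilde Y$. So does its version with $k$ moments, while the residual criterion abstains. These systems satisfy nrr-independence faithfulness and violate cv-independence faithfulness. Thus the hypothesis of Proposition 4 of \citet{CPS19} cannot be weakened from the latter to the former, however many conditional moments are added to the test.

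\section{Conclusions}

We have measured what is lost when residual independence is replaced by constancy of conditional moments. For staircase mechanisms with Gaussian noise, moments eventually recover the causal direction. The order required grows as $\sqrt2\,\pi\rho/\sqrt{\log\rho}$, so it cannot be fixed in advance. For a periodic mechanism no order suffices. In both cases a transformation of the effect produces an asymmetry in the wrong direction.

These are worst-case statements over the cause, and they are compatible with the variance test succeeding for generic causes. They also concern mechanisms that are not injective. We do not know whether a strictly increasing nonlinear mechanism, with Gaussian noise and a positive cause density, can have a constant reverse variance.

\section*{Appendix}

Rescale so that $\delta=1$ and $\sigma=\rho$. Put $T=f(X)\in\Z$ and $U=X-T$, so that $|U|\le1$. For real $t$, let $\Pp_t$ be the distribution of $X$ reweighted by $\exp(tT-T^2/2\sigma^2)$ and normalized. By Bayes' rule, $\Pp_t$ is the distribution of $X$ given $Y=\sigma^2t$. Its moments are continuous in $t$, and $Y$ has a positive density. Hence cm$_k$-independence says that the first $k$ central moments of $X$ under $\Pp_t$ are the same for all real $t$. The distribution of $X$ given $T$ does not depend on $t$.

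\subsection*{Proof of Theorem 2}

\step{Step 1: the distribution of $T$} Let $s^2=v/k$, and let $\one=(1,\dots,1)\in\R^k$. Let $H$ be the hyperplane orthogonal to $\one$, and put
\[
\mathcal L=\Z^k\cap H,\qquad \mathcal L_n=\Big\{a-\tfrac nk\one:\ a\in\Z^k,\ \textstyle\sum_ia_i=n\Big\}.
\]
The set $\mathcal L_n$ is a coset of the lattice $\mathcal L$ in $H$, and it depends only on $n$ modulo $k$. Since $v<\sigma^2$, we can define a distribution with Gaussian tails by
\begin{equation}
\label{eT}
\Pp(T=n)\propto\exp\Big(\frac{n^2}{2\sigma^2}-\frac{n^2}{2v}\Big)\sum_{w\in\mathcal L_n}e^{-|w|^2/2s^2}.
\end{equation}
For $a=w+(n/k)\one$ we have $|a|^2/s^2=|w|^2/s^2+n^2/v$. Thus under $\Pp_t$ the variable $T$ is distributed as $\sum_iA_i$, where the coordinates of $A=(A_1,\dots,A_k)$ are independent with weights $e^{ta-a^2/2s^2}$ on $a\in\Z$. Given $\sum_iA_i=n$, the vector $A-(n/k)\one$ has weights $e^{-|w|^2/2s^2}$ on $\mathcal L_n$, whatever $t$ is. Write $\langle\cdot\rangle_n$ for the average over $w\in\mathcal L_n$ with these weights.

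\step{Step 2: the moments on each step} For a polynomial $Q$ of degree at most $k$, let $Q^\sharp(a_1,\dots,a_k)$ be the unique symmetric polynomial that is affine in each variable and satisfies $Q^\sharp(x\one)=Q(x)$. For $Q(x)=x^j$, it is the average of all products of $j$ distinct coordinates. We use three facts.
\begin{itemize}
\item[(i)] If a random vector $A$ has independent integrable coordinates, then $\E Q^\sharp(A)=Q^\sharp(\E A)$.
\item[(ii)] By uniqueness, $Q(\cdot+c)^\sharp(a)=Q^\sharp(a+c\one)$.
\item[(iii)] By Maclaurin's inequality, $|(x^j)^\sharp(a)|\le(\|a\|_1/k)^j$ for $a\in\C^k$.
\end{itemize}
Let $U_0$ be uniform on $[-1/4,1/4]$, let $N\sim\mathcal N(0,v)$ be independent of it, and put $R=U_0+N$. For $0\le j\le k$ define
\[
Q_j(x)=\E(x+R)^j,\qquad u_{n,j}=\langle Q_j^\sharp(kw)\rangle_n .
\]
Note that $u_{n,0}=1$. We claim that cm$_k$-independence follows from Eq.\,\ref{eT} together with
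\begin{equation}
\label{ecell}
\E(U^j|T=n)=u_{n,j}\qquad(n\in\Z,\ 0\le j\le k).
\end{equation}
For a polynomial $P$ of degree at most $k$, put $\tilde P(x)=\E P(x+R)$. Then
\[
\E(P(X)|T=n)=\E\big(\tilde P^\sharp(kA)\,\big|\,\textstyle\sum_iA_i=n\big).
\]
Indeed, both sides are linear in $P$, and for $P(x)=(x-n)^j$ this is Eq.\,\ref{ecell}, by (ii). Averaging over $n$ and using (i) gives $\E_tP(X)=\E P(\mu_t+R)$, where $\mu_t=k\E_tA_1$. Taking $P(x)=x$ shows that $\E_tX=\mu_t$. Taking $P(x)=(x-\mu_t)^j$ shows that the $j$th central moment is $\E R^j$. This proves the claim.

\step{Step 3: the prescribed moments are close to those of $U_0$} Let $G$ be a centered Gaussian vector in $H$ with covariance $s^2$ times the identity of $H$, independent of $N$. The vector $kG+N\one$ has covariance $k^2s^2I$, so its coordinates are independent. Put $S_j(x)=\E(x+U_0)^j$, so that $Q_j(x)=\E S_j(x+N)$. By (ii) and (i), for every $a\in\C^k$,
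\[
\E Q_j^\sharp(a+kG)=\E S_j^\sharp(a+kG+N\one)=S_j^\sharp(a).
\]
For a polynomial $q$ and $\xi\in H$, we have $\E[q(G)e^{-2\pi i\xi\cdot G}]=e^{-2\pi^2s^2|\xi|^2}\E q(G-2\pi is^2\xi)$. Let $\mathcal L^*\subset H$ be the dual lattice, and pick $w_n\in\mathcal L_n$. Poisson summation gives
\begin{equation}
\label{ePois}
\sum_{w\in\mathcal L_n}Q_j^\sharp(kw)e^{-|w|^2/2s^2}
=\kappa\sum_{\xi\in\mathcal L^*}e^{2\pi i\xi\cdot w_n}\,e^{-2\pi^2s^2|\xi|^2}\,S_j^\sharp(-2\pi iks^2\xi),
\end{equation}
where $\kappa>0$ depends on neither $n$ nor $j$. The term $\xi=0$ of the sum is $\E U_0^j$.

Let $\xi\in\mathcal L^*$ be nonzero. The differences $\xi_i-\xi_l$ are integers, and they are nonzero for at least $2(k-1)$ ordered pairs. Since $\sum_l\xi_l=0$,
\[
k\|\xi\|_1\le\sum_{i,l}|\xi_i-\xi_l|\le\sum_{i,l}(\xi_i-\xi_l)^2=2k|\xi|^2,
\qquad\text{and}\qquad \tau:=\frac{k|\xi|^2}{k-1}\ge1 .
\]
We have $2\pi^2s^2|\xi|^2=b\tau$. By (ii) and (iii),
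\[
|S_j^\sharp(-2\pi iks^2\xi)|\le\big(\tfrac14+2\pi s^2\|\xi\|_1\big)^j\le(1+b\tau)^k .
\]
Distinct points of $\mathcal L^*$ are at distance at least $\sqrt{(k-1)/k}$. Comparing volumes, for each integer $r\ge1$ at most $(1+2\sqrt{r+1})^{k-1}\le(4r)^k$ of them have $r\le\tau<r+1$. Eq.\,\ref{eb} implies $b\ge2k+1$, and $r^{2k}\le e^{2k(r-1)}$. The absolute values of the terms $\xi\ne0$ therefore sum to at most
\[
\sum_{r\ge1}(4r)^k(3br)^ke^{-br}\le2(12b)^ke^{-b}\le2\cdot144^{-k}.
\]
Dividing Eq.\,\ref{ePois} by the same equation for $j=0$, we obtain
\begin{equation}
\label{eclose}
|u_{n,j}-\E U_0^j|\le8\cdot144^{-k}.
\end{equation}

\step{Step 4: a density with these moments} Let $L_l$ be the Legendre polynomials. They satisfy $|L_l|\le1$ on $[-1,1]$, and the variables $L_l(4U_0)$ are orthogonal with second moments $1/(2l+1)$. By the three-term recurrence, the absolute values of the coefficients of $L_l$ sum to at most $3^l$. For $L_l(4u)$ the sum is thus at most $12^l$. Let $c_{n,l}$ be the number obtained from $L_l(4u)$ by replacing each $u^j$ by $u_{n,j}$. By Eq.\,\ref{eclose}, $|c_{n,l}|\le8\cdot12^{-k}$ for $1\le l\le k$. Define
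\[
q_n(u)=2\Big(1+\sum_{l=1}^k(2l+1)\,c_{n,l}\,L_l(4u)\Big),\qquad|u|\le1/4 .
\]
The sum has absolute value at most $8(k+1)^212^{-k}\le1/2$, so $q_n\ge1$. By orthogonality, $q_n$ is a probability density with moments $u_{n,j}$. Let $p_0(x)=\Pp(T=n)\,q_n(x-n)$ for $|x-n|\le1/4$, and let $p_0=0$ elsewhere. This cause density satisfies Eqs.\,\ref{eT} and \ref{ecell}.

\step{Step 5: smoothness and positivity} Any density with the same integrals of $1,x,\dots,x^k$ over each step $f^{-1}(n)$ also satisfies those equations. Fix $\psi_0,\dots,\psi_k\in C_c^\infty(-1/8,1/8)$ with $\int u^i\psi_j(u)\,du$ equal to $1$ for $i=j$ and to $0$ for the other $i\le k$. Let $g$ be smooth and strictly positive on $\R$. Let $\chi_n\in C_c^\infty(n-1/4,n+1/4)$ take values in $[0,1]$ and equal $1$ on $[n-1/8,n+1/8]$. Put
\[
p=g+\sum_n\Big(\chi_np_0+\sum_{j=0}^ke_{n,j}\psi_j(\cdot-n)\Big),\qquad
e_{n,j}=\int_{f^{-1}(n)}(x-n)^j\big((1-\chi_n)p_0-g\big)\,dx .
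\]
Then $p$ is smooth and has the required integrals. Choose $g$ and the $\chi_n$ so that the integrals of $g$ and $(1-\chi_n)p_0$ over each step are small enough to give $|\sum_je_{n,j}\psi_j|\le\Pp(T=n)$. Since $q_n\ge1$, we get $p\ge g>0$.

The positive smooth densities with these integrals form a convex set. It is infinite-dimensional, because we may add to $p$ a small multiple of any function in $C_c^\infty(-1/8,1/8)$ whose moments of orders $0,\dots,k$ vanish. All moments of $X$ are finite because $T$ has Gaussian tails. $\Box$

\subsection*{Proof of Theorem 3}

Let $X$ be a nontrivial cause that is cm$_k$-independent of $Y$, with $k\ge2$. For $z\in\C$ put
\[
M_j(z)=\E\big[X^je^{zT-T^2/2\sigma^2}\big],\qquad M=M_0,\qquad m=M_1/M .
\]
We have $|M(z)|\le e^{\sigma^2(\re z)^2/2}$. Since $|X|^j$ is at most a constant times $e^{|T|}$, each $M_j$ is entire of order at most two. Each has period $2\pi i$ and is real on the real axis, where $M>0$. Thus $m$ is meromorphic, and $m(t)=\E_tX$ for real $t$. Moreover
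\begin{equation}
\label{ereal}
m(t+\pi i)\text{ is real whenever it is finite,}
\end{equation}
because its conjugate is $m(t-\pi i)=m(t+\pi i)$.

Let $\nu=\Var_tX$, which does not depend on $t$. We have $m'(t)=\Cov_t(X,T)=\nu-\Cov_t(X,U)$. Since $T$ is a nonconstant nondecreasing function of $X$, and $|U|\le1$,
\begin{equation}
\label{eslope}
m'(t)>0,\qquad|m'(t)-\nu|\le\sqrt\nu .
\end{equation}
Also $(\log M)''(t)=\Var_tT$, and the square root of this variance is within $1$ of $\sqrt\nu$. Comparing with $\log M(t)\le\sigma^2t^2/2$, we get
\begin{equation}
\label{evar}
\sqrt\nu\le\sigma+1,\qquad \E_te^{\lambda(T-\E_tT)}\le e^{(\sqrt\nu+1)^2\lambda^2/2}\quad(\lambda\in\R).
\end{equation}

Let $\Sigma$ be the strip $0\le\im z\le2\pi$. There are no poles of $m$ on its boundary. With sums over the poles $p$ of $m$ in $\Sigma$, counted with multiplicity, define
\[
\Gamma(z)=\sum_p\log\left|\frac{e^{z/2}-e^{\bar p/2}}{e^{z/2}-e^{p/2}}\right|,\qquad
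\Lambda(t)=\sum_p\log\coth\frac{|t-\re p|}4 .
\]
The terms of $\Gamma$ are the Green functions of the strip. By the triangle inequality, $0\le\Gamma(z)\le\Lambda(\re z)$ on $\Sigma$. We will average against the probability densities $w_L(t)=(L-|t|)_+/L^2$.

\stm{Lemma 1}{The regression has few poles} `We have
\[
\limsup_{L\to\infty}\int w_L(t)\Lambda(t)\,dt\le\frac{\pi^2\sigma^2}k .
\]
Furthermore, for all $t_1\in\R$ and $z\in\Sigma$,
\begin{equation}
\label{ePL}
|m(z)-m(t_1)|\le(\nu+\sqrt\nu)\,|z-t_1+i|\,e^{\Gamma(z)}.\text{'}
\end{equation}

\prf{Lemma 1} Let $r_j$ be the constant central moments, with $r_0=1$. The identity $M_k/M=\sum_j\binom kjr_jm^{k-j}$ holds on the real axis, and hence on $\C$. At a pole of $m$ of order $d$, the right side has a pole of order $kd$. So $M$ vanishes there to order at least $kd$.

Put $J(t)=(2\pi)^{-1}\int_0^{2\pi}\log|M(t+i\theta)|\,d\theta$, so that $J(t)\le\sigma^2t^2/2$. Jensen's formula for an annulus, in the variable $e^z$, states that $J(L)+J(-L)-2J(0)$ is the sum of $(L-|\re\zeta|)_+$ over the zeros $\zeta$ of $M$ in $\Sigma$. Therefore
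\begin{equation}
\label{ecount}
\sum_p(L-|\re p|)_+\le\frac{\sigma^2L^2-2J(0)}k .
\end{equation}
In particular, $O(L)$ poles have $|\re p|\le L$, so the series for $\Gamma$ converges locally uniformly away from the poles. The function $\log\coth(|t|/4)$ has integral $\pi^2$ and decays like $e^{-|t|/2}$. Hence, with an absolute constant $C$,
\[
\int(L-|t|)_+\log\coth\frac{|t-x|}4\,dt\le\pi^2(L-|x|)_++Ce^{-(|x|-L)_+/4}.
\]
Sum this over $x=\re p$. The error terms contribute $O(L)$, so Eq.\,\ref{ecount} proves the first assertion.

For the second, consider
\[
u(z)=\log\left|\frac{m(z)-m(t_1)}{(\nu+\sqrt\nu)(z-t_1+i)}\right|-\Gamma(z).
\]
The singularities at the poles cancel, so $u$ extends to a subharmonic function inside $\Sigma$. By Eq.\,\ref{eslope} and periodicity, its upper limits on both boundary lines are at most $0$.

To control its growth we use Hadamard's minimum modulus estimate \citep[Sections 8.24 and 8.71]{Titchmarsh39}. If $M$ is entire of order at most two, with $M(0)\ne0$ and zeros $\zeta_j$, then $\sum_j|\zeta_j|^{-3}<\infty$, and $|M(z)|\ge\exp(-|z|^{5/2})$ for all large $z$ outside the discs $|z-\zeta_j|\le|\zeta_j|^{-3}$. Since the radii are summable, there are $L_n\to\infty$ such that both lines $\re z=\pm L_n$ avoid all the discs. For large $n$, we then have $u\le L_n^3$ on the parts of these lines in $\Sigma$.

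The harmonic function $\re\cosh((z-\pi i)/4)$ is at least $\cosh(\re z/4)/\sqrt2$ on $\Sigma$. Subtract $\epsilon>0$ times this function from $u$, and apply the maximum principle between the two lines. Letting $n\to\infty$ and then $\epsilon\to0$ gives $u\le0$. $\Box$

\stm{Lemma 2}{The variance grows with $k$} `We have $k\le40(\sqrt\nu+1)^2$.'

\prf{Lemma 2} Suppose that $m$ has no poles. By Eq.\,\ref{ePL} and periodicity it is entire with at most linear growth, and hence affine. Being periodic, it is constant, which contradicts Eq.\,\ref{eslope}. So $m$ has a pole, and $M$ has a zero of order at least $k$ at some point $t+i\theta$ with $|\theta|\le\pi$. The entire function $\zeta\mapsto M(t+\zeta)e^{-\zeta\E_tT}/M(t)$ equals $1$ at the origin. By Eq.\,\ref{evar}, its modulus is at most $\exp((\sqrt\nu+1)^2|\zeta|^2/2)$. Jensen's formula on the circle of radius $e\pi$ gives $k\le e^2\pi^2(\sqrt\nu+1)^2/2$. $\Box$

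\medskip
For real $\lambda$, let $\Pp_{t,\lambda}$ be $\Pp_t$ reweighted by $e^{\lambda X}$ and normalized.

\stm{Lemma 3}{The covariance is almost unchanged by reweighting} `Suppose that $\nu\ge1$. For every $B\ge1$ there is a constant $C_B$, depending only on $B$, such that for all real $t$ and $|\lambda|\le B$,
\[
|\Cov_{t,\lambda}(X,T)-m'(t)|\le\nu^{3/2}\,C_B^k\,k^{-k}.\text{'}
\]

\prf{Lemma 3} Put $\Phi(t,\lambda)=\log\E\exp(tT+\lambda X-T^2/2\sigma^2)$. Its partial derivatives are the joint cumulants of $T$ and $X$ under $\Pp_{t,\lambda}$. By hypothesis, $\partial_\lambda^j\Phi(t,0)$ is constant in $t$ for $2\le j\le k$. Hence all partial derivatives of $\Phi_{t\lambda\lambda}$ of total order at most $k-2$ vanish on the line $\lambda=0$.

Fix a real $x$. The distribution $\Pp_{x-\lambda,\lambda}$ is $\Pp_x$ reweighted by $e^{\lambda U}$. Take three independent copies under $\Pp_x$, and let bars denote centering under $\Pp_x$. The formula for a third cumulant gives
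\[
D(\lambda):=(\E_xe^{\lambda U})^3\,\Phi_{t\lambda\lambda}(x-\lambda,\lambda)=\E_x\big[\Pi\,e^{\lambda(U_1+U_2+U_3)}\big],
\]
where
\[
\Pi=\bar X_1^2\bar T_1-\bar X_1^2\bar T_2-2\bar X_1\bar T_1\bar X_2+2\bar X_1\bar X_2\bar T_3 .
\]
By Eq.\,\ref{evar}, the bound $|\bar X|\le|\bar T|+2$ and H\"older's inequality, $\E_x|\Pi|\le C\nu^{3/2}$ with $C$ absolute. The derivatives of $D$ of orders $0,\dots,k-2$ vanish at $0$. For $|\lambda|\le B$, Taylor's theorem and the bound $\E_xe^{\lambda U}\ge e^{-B}$ give
\[
|\Phi_{t\lambda\lambda}(x-\lambda,\lambda)|\le C\nu^{3/2}e^{6B}\frac{(3B)^{k-1}}{(k-1)!}.
\]
As $x$ is arbitrary, this bounds $\Phi_{t\lambda\lambda}(t,\lambda)$ for all $t$ and $|\lambda|\le B$. Now integrate in $\lambda$ at fixed $t$, starting from $\Phi_{t\lambda}(t,0)=m'(t)$, and use $k!\ge(k/e)^k$. $\Box$

\medskip
We can now prove the theorem. Fix $a\ge3$. Let $\eta\in(0,1/a]$ be a small number depending only on $a$, to be chosen in Step 2. From here on, $C$ denotes constants that depend only on $a$ and $\eta$, and $k$ is large in terms of these. If $\sigma>k^2$ the conclusion is immediate. We may thus assume $\sqrt\nu\le k^2+1$, by Eq.\,\ref{evar}. By Lemma 2, $\nu$ is as large as we wish.

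\step{Step 1: a location with few poles and a concentrated $U$} Put $B=2/\eta^2$ and $V(t)=\int_0^B\Var_{t,\lambda}(U)\,d\lambda$. For fixed $x$, the derivative of $\E_{x-\lambda,\lambda}U$ in $\lambda$ is $\Var_{x-\lambda,\lambda}U$. Since $|U|\le1$, the integral of this variance over $\lambda$ is at most $2$. Substituting $x=t+\lambda$ gives
\[
\int w_L(t)V(t)\,dt\le\frac2{L^2}\int(L+B-|x|)_+\,dx=\frac{2(L+B)^2}{L^2}.
\]
Combining this with Lemma 1 for large $L$, we find a real $t_1$ such that
\begin{equation}
\label{et1}
\frac{k\Lambda(t_1)}{\pi^2\sigma^2}+\eta V(t_1)\le1+3\eta .
\end{equation}
In particular $V(t_1)\le2/\eta$. Hence there is $\lambda_1\in[0,B]$ with $\Var_{t_1,\lambda_1}U\le\eta$.

\step{Step 2: an analytic approximation of $m'$} Let $\E^*$ denote expectation over two independent copies under $\Pp_{t_1,\lambda_1}$. Put $S=U_1+U_2-2\E^*U_1$. Then $|S|\le4$, $\E^*S=0$ and $\E^*S^2\le2\eta$. Define
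\[
\Psi(z)=\frac{\E^*\big[(X_1-X_2)(T_1-T_2)\,e^{(t_1-z)S}\big]}{2\,\E^*e^{(t_1-z)S}} .
\]
For real $t$, this is the covariance of $X$ and $T$ after reweighting $\Pp_{t_1,\lambda_1}$ by $e^{(t_1-t)U}$. That is, $\Psi(t)=\Cov_{t,\lambda_1+t_1-t}(X,T)$. Apply Lemma 3 with $B+a$ in place of $B$, and absorb $\sqrt\nu\le k^2+1$ into $C^k$. This gives
\begin{equation}
\label{eapprox}
|\Psi(t)-m'(t)|\le\nu\,C^kk^{-k}\qquad(|t-t_1|\le a).
\end{equation}
With Eq.\,\ref{eslope}, it follows that $|\Psi(t)/\nu-1|\le\eta$ on this interval when $k$ is large.

The weight $(X_1-X_2)(T_1-T_2)$ is nonnegative, because $f$ is nondecreasing. Let $\E^\dagger$ denote expectation after reweighting the pair by it and normalizing. Then
\[
\Psi(t_1-\zeta)=\Psi(t_1)\,\frac{\E^\dagger e^{\zeta S}}{\E^*e^{\zeta S}} .
\]
Take $\zeta=\pm1$. Since $\E^*e^{\pm S}=1+O(\eta)$, we obtain $\E^\dagger\cosh S=1+O(\eta)$, and so $\E^\dagger S^2=O(\eta)$. The implied constants are absolute. For complex $|\zeta|\le a+2\pi$, the quantity $|e^{\zeta S}-1|$ is at most $|S|$ times a constant depending only on $a$. Both expectations in the last display are therefore $1+O_a(\sqrt\eta)$. We choose $\eta$, in terms of $a$ alone, so small that $\Psi$ is holomorphic and satisfies
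\begin{equation}
\label{ePsi}
|\Psi(z)-\nu|\le\nu/2\qquad\text{on the rectangle }\ \mathcal R=\{z\in\Sigma:\ |\re z-t_1|\le a\}.
\end{equation}

\step{Step 3: comparison at the center of the rectangle} On $\mathcal R$ put
\[
h(z)=m(z)-m(t_1)-\int_{t_1}^z\Psi(\zeta)\,d\zeta,\qquad u(z)=\log|h(z)/\nu|-\Gamma(z).
\]
The function $h$ has the same poles as $m$, so $u$ is subharmonic inside $\mathcal R$. By Eqs.\,\ref{ePL} and \ref{ePsi}, $u\le C$ throughout $\mathcal R$. By Eq.\,\ref{eapprox}, its upper limits on the bottom side are at most $Ck-k\log k$.

Let $z_1=t_1+\pi i$ be the center of $\mathcal R$, and let $\omega_a$ be the harmonic measure of the bottom side seen from $z_1$. The two-constants theorem \citep[Section 4.3]{Ransford95} bounds $u(z_1)$ by the average of the bottom bound and the global bound, with weights $\omega_a$ and $1-\omega_a$. Thus
\[
u(z_1)\le Ck-\omega_a\,k\log k .
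\]
On the other hand, Eq.\,\ref{et1} gives $\Gamma(z_1)\le\Lambda(t_1)\le(1+3\eta)\pi^2\sigma^2/k$. In particular, $z_1$ is not a pole. By Eqs.\,\ref{ereal} and \ref{ePsi},
\[
|\im h(z_1)|=\int_0^\pi\re\Psi(t_1+i\theta)\,d\theta\ge\frac{\pi\nu}2>\nu .
\]
Hence $u(z_1)\ge-(1+3\eta)\pi^2\sigma^2/k$. Combining the two bounds on $u(z_1)$,
\[
\Big(\omega_a-\frac C{\log k}\Big)\,k^2\log k\le\Big(1+\frac3a\Big)\pi^2\sigma^2 .
\]
The top and bottom sides have equal harmonic measure, and that of the vertical sides tends to zero as $a\to\infty$. So $\omega_a\to1/2$. Given $\gamma>0$, choosing first $a$ and then $k_0$ large enough yields $k^2\log k\le(2\pi^2+\gamma)\sigma^2$ for $k\ge k_0$. $\Box$

\end{document}
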